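# From Narrow Teachers to Frozen Students: Random Transformers Are Universal at Polynomial Width

Claude

*Autonomous unpublished manuscript*

## Abstract

A randomly initialized Transformer can perform algorithmic tasks when only its embeddings and unembedding are trained. The best existing explanation needs width exponential in the depth of the target model and does not cover layer normalization. We show that polynomial width suffices for the standard decoder architecture. With high probability, one frozen random Transformer imitates every narrow teacher, up to a prescribed rounding error per layer, and the width needed is only polylogarithmic in the input length. As a consequence, frozen random Transformers of constant depth decide any C-RASP language up to length $T$ at width polynomial in $T$. The proof counts constraints. Placing a narrow teacher in a wide student takes only linearly many of them, and they can be met by choosing the embeddings instead of the weights.

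## 1 Introduction

How much of a Transformer's computation has to be learned? Zhong and Andreas [14] froze all attention and MLP weights of a random model and trained only its embeddings and unembedding. The resulting models solved arithmetic, recall and parenthesis balancing, working in low-dimensional subspaces. Their *circuit imitation* experiment asks how wide a frozen random model must be to imitate a given narrow Transformer.

The strongest theoretical answer is due to Liu, Andoni and Hsu [10]. They prove that random Transformers are almost surely universal. For targets with $L$ layers and $H\ge2$ heads, their width grows as $H^L$ without MLPs, and as $(2Hr)^L$ with gated MLPs of width $r$. They prove a lower bound of $H^{L/2}$ for simulations that match the target's attention matrices, and explain that layer normalization breaks their argument. Other results train the MLPs [2], or steer a single random attention layer with a long soft prompt [6]. This leaves open whether polynomial width suffices, and whether universality holds at all for the normalized architecture of [14].

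Our starting point is the constraint counting of Rizvi-Martel et al. [11], which extends that of Buzaglo et al. [1]. A student of width $d$ implements a fixed narrow teacher once $O(d)$ weights per layer are pinned down, and the other weights may take arbitrary values. Those works use this count to bound sample complexity. We use it differently: an embedding vector also has $d$ degrees of freedom, so the constraints can be met by choosing the *directions* in which the teacher lives.

The contributions are as follows. (i) We prove that frozen random Transformers with layer normalization, residual connections and ordinary MLPs imitate all narrow teachers at polynomial width. (ii) We extend this to normalized teachers and to exact recognition of C-RASP languages. The simulation in [10] is exact at every length, keeps the target's numbers of heads and layers, and fixes the unembedding. Ours is approximate, has a length bound, uses additional heads or layers, and chooses the unembedding, as in [14]. The additional heads are what take it outside the lower bound of [10].

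**Background: C-RASP.** C-RASP [13] is a language of Boolean operations and comparisons of prefix counts that compiles into causal Transformers. It expresses Dyck-1, the parenthesis task of [14]. Appendix A.2 gives the normal form used here.

## 2 Theoretical Contribution

**Problem Setup.** An input is a string $w_1\cdots w_t$ over an alphabet $\Sigma$, with $t\le T$, preceded by a special symbol $w_0=\mathsf{bos}$. The *teacher* is a causal softmax Transformer with ReLU MLPs and layers $F_1,\dots,F_{L^*}$. It has *size* $s$ if its width, total head dimension and MLP width are at most $s$.

The *student* is a pre-normalized causal Transformer with $L$ layers, $H$ heads and width $d$. Its weights are independent copies of $\gamma\xi/\sqrt d$. Here $\xi$ is symmetric and subgaussian with unit variance, and each matrix has a fixed gain $\gamma\in[1/\Gamma,\Gamma]$. This includes Gaussian, uniform and symmetric quantized initializations. Only the student's embeddings and linear unembedding may be chosen. Appendix A.3 gives both architectures.

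**Definition 2.1 (Runs and imitation).** An *$\varepsilon$-run* of the teacher is a sequence $X^0,\dots,X^{L^*}$ in which $X^0$ is the embedded input and
$$\|X^\ell-F_\ell(X^{\ell-1})\|_\infty\le\varepsilon\qquad(1\le \ell\le L^*).$$
Given $T$ and $\varepsilon$, the teacher is *$B$-bounded* if its parameters and all its $\varepsilon$-runs have entries in $[-B,B]$. The student *$\varepsilon$-imitates* the teacher if, on every input, its outputs are the states $X^1,\dots,X^{L^*}$ of an $\varepsilon$-run.

An imitating student therefore behaves like a finite-precision implementation of the teacher. The main result bounds the width this requires.

**Theorem 2.1.** There is a polynomial $p$, depending only on the law of $\xi$, with the following property. Let $\varepsilon,\delta\in(0,1)$ and suppose that
$$L\ge 3L^*\lceil 2s/H\rceil,\qquad d\ge p\big(s,L,H,B,\Gamma,1/\varepsilon,\log 2T,\log(2/\delta)\big).$$
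Then, with probability at least $1-\delta$ over the frozen weights, **every** $B$-bounded teacher of depth $L^*$ and size $s$ is $\varepsilon$-imitated by the student under some choice of embeddings and unembedding. The student needs positional embeddings only if the teacher has them.

The width does not depend on the vocabulary size. The teacher's computation occupies $O(sL^*)$ directions, each spread over many coordinates, which agrees with the subspace selection observed in [14].

**Corollary 2.2.** Each statement below holds with probability at least $1-\delta$, simultaneously for all targets described. In each, $d$ must be at least a polynomial in $L,H,\Gamma,1/\varepsilon,\log(2/\delta)$ and the listed parameters.

(a) *Normalized teachers* (parameters $s,B,\log 2T$). Let the teacher be pre- or post-normalized, with all parameters in $[-B,B]$, including normalization gains and biases. Let its normalization constant lie in $[1/B,1]$, and let its activation be $B$-Lipschitz with $|\phi(0)|\le B$. The student $\varepsilon$-imitates it if $L\ge24L^*\lceil 2s'/H\rceil$, where $s'=\mathrm{poly}(s,L^*,B,1/\varepsilon)$. No assumption on runs is needed.

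(b) *C-RASP* (parameters $m,B,T$). Let a program in normal form have $m$ lines, depth $D$ and coefficients in $[-B,B]$. If $L\ge3D\lceil(4m+2)/H\rceil$, the student outputs the truth value of every line to within $\varepsilon$.

(c) *End-to-end error* (parameters $s,L^*,B,T,|\Sigma|$). Let a ReLU teacher have parameters and exact states in $[-B,B]$. If $L\ge\mathrm{poly}(s,L^*,B,T,|\Sigma|,1/\varepsilon)$, a student with positional embeddings outputs the teacher's exact final state to within $\varepsilon$. This holds even if the teacher amplifies perturbations exponentially in its depth.

**Example 1 (Dyck-1).** The program in Appendix A.2 has $m=6$ and $D=3$. Take a frozen random Transformer with $9$ layers, $26$ heads and width $\mathrm{poly}(T)$. With high probability, some choice of three token vectors and one readout vector makes it classify all nonempty strings of length at most $T$ correctly. A single head also suffices, at a larger constant depth.

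## 3 Conclusion and Future Work

Polynomial width is enough for a standard random Transformer to imitate all narrow teachers through its embeddings and unembedding alone. The embeddings are constructed in one backward sweep through the frozen weights.

Several questions remain. We do not show that gradient descent finds such embeddings. Our polynomials have high degree and do not predict the widths used in experiments. They also depend on $\Gamma$, so the result does not cover a weight variance held fixed as $d\to\infty$. Finally, we do not know whether exact simulation at all lengths is possible at polynomial width.

## A Preliminaries

### A.1 Notation

We write $|x|$ for the Euclidean norm, $\|W\|$ for the operator norm, and $\|\cdot\|_\infty$ for the maximum over positions and coordinates. The notation $x=y\pm\eta$ means $\|x-y\|_\infty\le\eta$. A *sign vector on $I$* has entries $\pm1$ on $I$ and $0$ elsewhere. We let $\sigma(t)=1/(1+e^{-t})$ and $\operatorname{sgn}0=0$, and assume $B,\Gamma\ge1$. Constants $C$ depend only on the law of $\xi$, and $\|\cdot\|_{\psi_2}$ is the subgaussian norm.

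For a bounded set $S$ and a standard Gaussian vector $g$, put
$$\omega(S)=\mathbb E\sup_{x\in S}\langle g,x\rangle,\qquad \operatorname{rad}S=\sup_{x\in S}|x|,\qquad \|S\|_*=\frac{\omega(S)+\operatorname{rad}S}{\sqrt d}.$$

### A.2 C-RASP in Normal Form

A program is a sequence of Boolean lines $\Phi_r(i)\in\{0,1\}$, defined at positions $i\ge1$. There are three kinds of line, all with integer coefficients.

| Kind | Definition of $\Phi_r(i)$ |
|---|---|
| Initial | $[w_i=\mathsf a]$, or optionally a predicate of $i$ |
| Gate | $[\,a_0+\sum_{k<r}a_k\Phi_k(i)\ge0\,]$ |
| Count | $[\,a_0+\sum_{k<r}a_k\,\#\Phi_k(i)\ge0\,]$ |

Here $\#\Phi(i)=\sum_{j=1}^i\Phi(j)$. The depth is the length of the longest dependency chain of non-initial lines. A string is accepted if the last line holds at its last position. Every C-RASP program can be put in this form, possibly with more lines, by splitting conditionals, minima and maxima into cases.

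For Dyck-1, let $\Phi_1$ and $\Phi_2$ indicate opening and closing parentheses, and set
$$\begin{aligned}\Phi_3&=[\#\Phi_2-\#\Phi_1-1\ge0],&\Phi_4&=[\#\Phi_2-\#\Phi_1\ge0],\\ \Phi_5&=[-\#\Phi_3\ge0],&\Phi_6&=[\Phi_4+\Phi_5-2\ge0].\end{aligned}$$

### A.3 Transformer Architecture

**Definition A.1 (Student).** Let $Z=I-\mathbf 1\mathbf 1^\top/d$ and fix a normalization constant $\epsilon_0\in(0,1]$. Define
$$\hat x=\operatorname{LN}(x)=Zx/N(x),\qquad N(x)=\sqrt{|Zx|^2/d+\epsilon_0}.$$
The state $x_i\in\mathbb R^d$ starts as the sum of a token embedding and a positional embedding. Let $d_k=d/H$ be an integer, and let $\Pi_h$ project onto the $h$-th group of $d_k$ coordinates. Each layer first applies
$$x_i\leftarrow x_i+W_Oo_i,\qquad o_i=\sum_{h=1}^H\sum_{j\le i}\alpha^h_{ij}\,\Pi_hW_V\hat x_j,$$
where $\alpha^h_{ij}$ is the softmax over $j\le i$ of $\langle\Pi_hW_Q\hat x_i,W_K\hat x_j\rangle/\sqrt{d_k}$. It then applies
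$$x_i\leftarrow x_i+W_2\,\phi(W_1\hat x_i).$$
The MLP has at most $\Gamma d$ units, and $\phi$ is $\Gamma$-Lipschitz with $|\phi(0)|\le\Gamma$. The output at position $i$ is $U\hat x_i$, taken after the last layer, where $U$ is the unembedding.

The teacher has the same form without normalization, with $\phi=\mathrm{ReLU}$ and MLP biases $b_1^*,b_2^*$. Its total head dimension may differ from its width. Its parameters carry a star.

**Fact A.1 (Stability).** Changing each logit by at most $\Delta$ changes a softmax distribution by at most $2\Delta$ in $\ell_1$. Hence, when weights and states are bounded by $B$, a teacher layer is $\mathrm{poly}(s,B)$-Lipschitz in both for $\|\cdot\|_\infty$, at every length.

The first claim follows by integrating $\dot\alpha_j=\alpha_j(\dot l_j-\sum_k\alpha_k\dot l_k)$, where the $l_j$ are the logits. The second follows by composition.

## B Theoretical Results

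### B.1 Previous Results

**Lemma B.1.** Let $S,S'$ be bounded sets and let $\tau\ge1$.

1. The Gaussian width $\omega$ is unchanged by translations and convex hulls, and is additive under Minkowski sums. If $F$ is $K$-Lipschitz on $S$, then $\omega(F(S))\le K\omega(S)$, by the Sudakov–Fernique inequality [12, Chapter 7].
2. (Chevet's inequality [5].) $\omega(\{yx^\top:y\in S,x\in S'\})\le\omega(S)\operatorname{rad}S'+\omega(S')\operatorname{rad}S$.
3. (Talagrand's theorem, as stated in [9, Theorem 4.1].) Suppose $\|Y_x-Y_y\|_{\psi_2}\le K|x-y|$ for $x,y\in S$. With probability at least $1-e^{-\tau^2}$, we have $\sup_{x,y\in S}|Y_x-Y_y|\le CK(\omega(S)+\tau\operatorname{diam}S)$.
4. With probability at least $1-2e^{-\tau^2}$, a $k\times k'$ matrix of independent copies of $\xi$ has norm at most $C(\sqrt k+\sqrt{k'}+\tau)$ [12, Theorem 4.4.5].

Call a random matrix $G$ a *noise matrix* if $\|\langle A,G\rangle\|_{\psi_2}\le C\Gamma\|A\|_F/\sqrt d$ for every fixed $A$. Apply parts 2 and 3 to $\{yx^\top\}\cup\{0\}$, noting that adjoining $0$ raises the width by at most the radius. For fixed $S,S'$, with probability at least $1-e^{-\tau^2}$,
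$$\sup_{y\in S,\,x\in S'}|\langle y,Gx\rangle|\le C\Gamma\tau\sqrt d\,\|S\|_*\|S'\|_*.\tag{1}$$

### B.2 Novel Results

The first lemma imposes one-bit constraints on frozen weights, paying for each with one free sign. It takes the place of fixing weights in [11]. Aligning an input with a backpropagated vector is familiar from adversarial examples and reprogramming [3, 4]. Here we need the exact conditional law that results.

**Lemma B.2 (One sign per constraint).** There is $\theta\in(0,1]$ with $1/\theta\le C\Gamma$ for which the following holds. Fix a finite list of *requests*. Request $t$ specifies:

- a $d\times d$ weight matrix, a nonempty set of rows $\mathcal R_t$ and a set of columns $\mathcal C_t$;
- a coefficient $c_t\in[-\theta,\theta]$;
- a sign vector $y_t$ on $\mathcal R_t$, which may be a function of the answers to earlier requests.

Suppose that the rectangles $\mathcal R_t\times\mathcal C_t$ within each matrix are disjoint. Given the weights, one can sample *answers* $u_t$, which are sign vectors on $\mathcal C_t$, with two properties.

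1. Marginally, the signs of all answers are independent and uniform.
2. Conditionally on all answers, the weight matrices are independent. Each has the form $W=M+G$, where $G$ is a noise matrix and
$$M=\frac1d\sum_{t\text{ on }W}c_t\,y_tu_t^\top.$$

*Proof.* Let $S_k$ be a sum of $k$ independent copies of $\xi$, and put $\mu_k=\mathbb E|S_k|/k$. Let $c_0=\max(3,\mathbb E\xi^4)^{-1/2}$. Hölder's inequality gives
$$\mathbb E|S_k|\ge(\mathbb ES_k^2)^{3/2}(\mathbb ES_k^4)^{-1/2}\ge c_0\sqrt k,$$
so $\mu_k\ge c_0/\sqrt d$ for $k\le d$. Set $\theta=c_0/\Gamma$.

For a request on $W=\gamma\Xi/\sqrt d$, let $\beta_t=c_t/(\gamma\mu_{|\mathcal R_t|}\sqrt d)\in[-1,1]$. Independently for $r\in\mathcal C_t$, give $u_{t,r}$ the value $\pm1$ with probability
$$\tfrac12\big(1\pm\beta_t\operatorname{sgn}\langle y_t,\Xi_{:,r}\rangle\big).$$
Given the weights, a specified list of answers then has probability
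$$\prod_{t}\prod_{r\in\mathcal C_t}\tfrac12\big(1+\beta_tu_{t,r}\operatorname{sgn}\langle y_t,\Xi_{:,r}\rangle\big).$$
Once the answers are specified, all $y_t$ are fixed. Each factor in parentheses depends only on its own column segment $\mathcal R_t\times\{r\}$, and has mean $1$ by symmetry. This proves property 1.

By Bayes' rule, the segments are conditionally independent, with these factors as densities relative to their original laws. All other entries remain independent with their original laws. By symmetry and exchangeability, the conditional mean of a segment of $\Xi$ is $\beta_tu_{t,r}\mu_{|\mathcal R_t|}y_t$. Multiplying by $\gamma/\sqrt d$ gives $M$.

Each density is at most $2$. After centering, every unit linear functional of a segment therefore has subgaussian norm at most $C$. Summing over independent segments and the remaining entries shows that $G=W-M$ is a noise matrix. ∎

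A signal routed through the value path of these matrices shrinks by a polynomial factor. Passing through many value paths would thus cost exponential width. We introduce programs in which no signal passes through more than two in succession.

**Definition B.1 (Relay program).** A relay program has variables $z_a$, each holding one real number per position. Input variables have *level* $0$. Every other variable has level $1$ or $2$ and belongs to a *head*. Each head has at least one variable, and heads are arranged in *stages*.

A *form* of a head is a linear combination $e=\sum_ac_{e,a}z_a$ of inputs and variables from earlier stages. Each head has a list of pairs of forms $(q,k)$. Each of its variables $z_a$ has a value form $v_a$, which uses only variables of lower level than $z_a$. The *nominal value* of $z_a(i)$ is
$$\sum_{j\le i}\operatorname{softmax}_{j}\Big(\sum_{(q,k)}q(i)k(j)\Big)\,v_a(j).$$
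In a *$\nu$-run*, the inputs are exact, and every other variable is within $\nu$ of the nominal value computed from the earlier variables of that run. The program has *size* $m$ if it has at most $m$ variables and $m$ occurrences of forms. We treat different occurrences as different forms.

**Theorem B.1.** Let $\nu,\delta\in(0,1)$ and $d\ge\mathrm{poly}(m,B,1/\nu,L,H,\Gamma,\log(2/\delta))$. With probability at least $1-\delta$, the following holds for every relay program of size $m$ that has coefficients in $[-B,B]$, at most $L$ stages and at most $H$ heads per stage.

There are an affine map $J$ and an unembedding $U$ with this property. Let $f(0),f(1),\dots$ be any finite input sequence whose $\nu$-runs are all bounded by $B$. Started from the states $J(f(i))$, the student outputs an array within $\nu$ of a $\nu$-run.

*Proof.* We first fix one program. Assign stage $\ell$ to layer $\ell$, and its heads to distinct student heads. Let $\tau^2=\log(CL(m^2+H)/\delta)$.

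In this proof $P$ denotes a polynomial in $m,B,1/\nu,L,H,\Gamma,\tau$, which may change between occurrences. It never depends on $d$, on the input, or on the scale $R\ge1$ chosen at the end.

**Embeddings.** Put $n=\lfloor d/(2Hm^2)\rfloor$ and $\rho=n/d$. For large enough $d$ we have $\rho\ge1/(4Hm^2)$.

Reserve disjoint blocks $I_{a,e}$ of $n$ residual coordinates, one for every variable $a$ and form $e$. We will choose a sign vector $u_{a,e}$ on each block, and write $u_a=\sum_eu_{a,e}$. Fix $u_0$ supported outside these blocks, with $u_0\perp\mathbf 1$ and $|u_0|=\sqrt d$. Define
$$J(f)=Ru_0+\sum_{a\text{ input}}f_au_a.$$

Within each head, reserve disjoint blocks of $n$ coordinates, one per pair $(q,k)$ and one per value form. For a pair, let $p_q=p_k$ be the indicator of its block. For a value form, $p_{v_a}$ will be a sign vector on its block. We use the amplitudes
$$\kappa=\frac{\theta^2\rho^2}{RB},\qquad\kappa_a=\kappa^{\operatorname{level}(a)},\qquad\lambda_{v_a}=\frac{\kappa_a}{\theta\rho},\qquad\lambda_q=\lambda_k=\Big(\frac{\sqrt{d_k}}{n}\Big)^{1/2}.$$

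**Constraint count.** If $c_{e,a}=0$, fix $u_{a,e}$ in advance with $|\langle u_{a,e},\mathbf 1\rangle|\le1$. The remaining vectors come from Lemma B.2. Visit the layers from last to first, and make the following requests in each.

1. For each variable $a$ of this stage, make a request on $W_O$ with $y=u_a$, the block of $v_a$ as columns, and coefficient $\theta$. The answer is $p_{v_a}$.
2. For each form $e$ of this stage and each $a$ with $c_{e,a}\ne0$, make a request on $W_Q$, $W_K$ or $W_V$, according to the role of $e$. Use $y=p_e$, columns $I_{a,e}$, and coefficient $\lambda_eRc_{e,a}/(\rho\kappa_a)$. The answer is $u_{a,e}$.

In step 1 the vector $u_a$ is already known, because only later stages use $z_a$. The rectangles are disjoint. In total there are at most $(m^2+m)n\le d$ one-bit constraints.

For value forms, the level restriction bounds the coefficient by $\kappa RB/(\theta\rho^2)=\theta$. For queries and keys it is at most $RB\rho^{-3/2}\kappa^{-2}d^{-1/4}$, which is at most $\theta$ once
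$$d\ge PR^{12}.\tag{2}$$
Under (2), Lemma B.2 applies. Every $M$ has entries at most $1/d$ in absolute value, so $\|M\|\le1$. The MLP matrices receive no requests.

**Reachable states.** Consider all input sequences with entries in $[-B,B]$, of all lengths. By Lemma B.1(4), we may work on the event that every weight matrix has norm at most $P$.

Since $|\hat x|\le\sqrt d$, each sublayer adds a vector of norm at most $P\sqrt d$. All states therefore lie in a ball $|x-Ru_0|\le\Lambda\sqrt d$ with $\Lambda\le P$. Take $R\ge2\Lambda$. On this ball,
$$N(x)\ge R/2,\qquad|N(x)-R|\le\Lambda+1,\qquad|\hat x-u_0|\le P\sqrt d/R.\tag{3}$$
The Jacobian of $\operatorname{LN}$ has norm at most $1/N(x)$, so $\operatorname{LN}$ is $(2/R)$-Lipschitz on the ball.

Let $S$ be the set of states entering a sublayer, over all inputs and positions, and let $\hat S=\operatorname{LN}(S)$. Initially $\omega(S)\le mB\sqrt d$. The states leaving the sublayer lie in
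$$S+W_O\sum_h\operatorname{conv}(\Pi_hW_V\hat S)\qquad\text{or}\qquad S+W_2\,\phi(W_1\hat S).$$
By Lemma B.1(1), the width grows by a factor of at most $1+P/R$. Taking $R\ge2LP$ keeps it below $3mB\sqrt d$ throughout the network. At every sublayer we conclude that
$$\|\hat S\|_*,\ \ \|\{o_i\}\|_*,\ \ \|\phi(W_1\hat S)\|_*\le P,\qquad\|\hat S-u_0\|_*\le P/R.\tag{4}$$
Taking convex hulls has removed all dependence on the input length.

**Unconstrained weights.** With high probability, uniformly over inputs and positions,
$$|\langle u_{a,e},G_Oo_i\rangle|,\ \ |\langle u_{a,e},W_2\phi(W_1\hat x_i)\rangle|,\ \ |\langle p_{v_a},G_V\hat x_i\rangle|\le P\sqrt d,\tag{5}$$
$$|\langle\Pi_hM_K(\hat x_j-u_0),G_Q\hat x_i\rangle|,\ \ |\langle\Pi_hW_Q\hat x_i,G_K(\hat x_j-u_0)\rangle|\le P\sqrt d/R.\tag{6}$$
To see this, note that the five expressions involve the noise matrices $G_O,W_2,G_V,G_Q,G_K$, respectively. In each, the vectors on both sides of the noise matrix are determined by the answers and the *other* weight matrices. Condition on those, and apply (1) to the resulting sets. Then intersect with the operator norm event and use (4).

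By Lemma B.2(1) and Hoeffding's inequality, we also have $|\langle u_{a,e},\mathbf 1\rangle|\le P\sqrt d$. We have used $O(L(m^2+H))$ events, each failing with probability at most $2e^{-\tau^2}$. They all hold with probability at least $1-\delta$, and we assume them from now on.

**Projection layer.** For an input variable, set $z_a(i)=f_a(i)$. For any other variable, take $o_i$ from its layer and define
$$z_a(i)=\frac{\theta}{d\kappa_a}\langle p_{v_a},o_i\rangle=\frac{\langle p_{v_a},o_i\rangle}{n\lambda_{v_a}}.$$
Then $M_Oo_i=\sum_a\kappa_az_a(i)u_a$, summed over the variables of that layer. At every depth,
$$x_i=Ru_0+\sum_{a\text{ written so far}}\kappa_az_a(i)u_a+g_i,$$
where $g_i$ is the sum of all preceding terms $G_Oo_i$ and MLP outputs.

For a variable already written, define its reading
$$\tilde z_{a,e}(i)=\frac{R}{\kappa_an}\langle u_{a,e},\hat x_i\rangle.$$
The mean coordinate of $x_i$ is at most $\Lambda$ in absolute value. By (5) and the bound on $\langle u_{a,e},\mathbf 1\rangle$,
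$$\langle u_{a,e},Zx_i\rangle=\kappa_an\,z_a(i)\pm P\sqrt d.$$
Levels are at most $2$, so $1/\kappa_a\le PR^2$. Combining this with (3), whenever $|z_a(i)|\le B$ we have
$$\tilde z_{a,e}(i)=z_a(i)\pm P\Delta,\qquad\text{where }\Delta=1/R+R^2/\sqrt d.\tag{7}$$

**Attention mechanism.** We show by induction on stages that $z$ is a $\nu$-run. Suppose the earlier variables satisfy the run inequalities. They extend to a complete $\nu$-run by taking nominal values, so they are bounded by $B$.

For a form of the current stage, put $\tilde e=\sum_ac_{e,a}\tilde z_{a,e}$. By (7), $\tilde e=e\pm P\Delta$. For $M\in\{M_Q,M_K,M_V\}$, our choice of coefficients gives
$$M\hat x_i=\sum_e\lambda_e\,\tilde e(i)\,p_e,$$
summed over the forms with the corresponding role.

In the logits of head $h$, discard the term $\langle\Pi_hW_Q\hat x_i,W_Ku_0\rangle/\sqrt{d_k}$, which does not depend on $j$. Expand the rest using $W=M+G$, $M_Ku_0=0$ and (6). The result is
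$$\frac{\langle\Pi_hM_Q\hat x_i,M_K\hat x_j\rangle}{\sqrt{d_k}}\pm\frac PR=\sum_{(q,k)}\tilde q(i)\tilde k(j)\pm\frac PR.$$
For a variable $a$ of this head, (5) gives
$$z_a(i)=\sum_{j\le i}\alpha^h_{ij}\Big(\tilde v_a(j)+\frac{\langle p_{v_a},G_V\hat x_j\rangle}{n\lambda_{v_a}}\Big)=\sum_{j\le i}\alpha^h_{ij}v_a(j)\pm P\Delta.$$
For $\Delta\le1$, Fact A.1 shows that $z_a(i)$ is within $P\Delta$ of its nominal value. The estimate uses only the bound $B$ on earlier variables, so the same $P$ serves for every stage.

Choose $R$ polynomially large, and then $d$ polynomially large, so that (2) and the preceding conditions on $R$ hold and $P\Delta\le\nu$. This completes the induction. For the row of $U$ that reads $z_a$, take $Ru_{a,e}^\top/(\kappa_an)$ with any one form $e$. Applying (7) after the last layer shows that the output is within $\nu$ of $z$. Unused heads and layers contribute only to $g_i$.

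**All programs at once.** Round coefficients toward zero, to a grid of mesh $1/\mathrm{poly}(m,B,1/\nu)$. By the softmax estimate in Fact A.1, we can choose the mesh so that nominal values on arrays bounded by $B$ change by at most $\nu/2$.

Consider an input whose $\nu$-runs are bounded by $B$. By induction on stages, every $(\nu/2)$-run of the rounded program is a $\nu$-run of the original, and hence is bounded by $B$. The number $\mathcal N$ of rounded programs, counting all structures, satisfies $\log\mathcal N\le\mathrm{poly}(m,B,1/\nu,L,H)$. Apply the result for one program with $\nu/2$ and $\delta/\mathcal N$, and take a union bound. ∎

It remains to compile teachers into relay programs. The level restriction does not apply to queries, so a weak signal can be restored by passing it through an attention logit. Using a head as a neuron follows Huben and Morris [7]. Obtaining $1/(i+1)$ from an initial token is standard; see [8].

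**Lemma B.3.** For each $B$-bounded teacher of depth $L^*$ and size $s$, there is a relay program of size $O(sL^*)$ with $3L^*$ stages and at most $2s$ heads per stage. There are also vectors $X^1,\dots,X^{L^*}$ of linear combinations of its variables, and numbers $B',1/\nu\le\mathrm{poly}(s,B,1/\varepsilon,\log2T)$ that depend only on these parameters, such that on inputs of length at most $T$:

1. all coefficients and all $\nu$-runs are bounded by $B'$;
2. evaluating the $X^\ell$ on any array within $\nu$ of a $\nu$-run gives an $\varepsilon$-run of the teacher.

*Proof.* The input variables are the coordinates of the teacher's embedding $X^0$, together with $\chi(i)=[w_i=\mathsf{bos}]$ and $\bar\chi=1-\chi$. In this proof $P$ denotes a polynomial in $s$ and $B$. Parameters $K\ge1$ and $\zeta\in(0,1)$ are chosen at the end, and we set
$$A=6\log(2T/\zeta),\qquad\nu=\zeta/(4A+2).$$

**Logistic heads.** Add to stage 1 a head with no query–key pairs and value form $\chi$. It produces a level-1 variable $\pi(i)=1/(i+1)\pm\nu$.

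For a form $t$, let $\mathsf S[t]$ be the variable of a later head with value form $\bar\chi$ and pairs
$$\big(\chi+\bar\chi,\ A(\pi-\chi/2)\big)\qquad\text{and}\qquad(t,\bar\chi).$$
This variable has level 1, whatever levels occur in $t$. Up to an error $A\nu$, its logits are $A/2$ for $j=0$ and $A/(j+1)+t(i)$ for $j\ge1$. Without that error, its nominal value at $i\ge1$ is $\sigma(t(i)+\log E_i)$, where
$$E_i=\sum_{j=1}^ie^{A(1/(j+1)-1/2)}\in[1,\,1+Te^{-A/6}].$$
At $i=0$ the nominal value is $0$. The total error is at most $Te^{-A/6}+(2A+1)\nu=\zeta$. So in every $\nu$-run,
$$\mathsf S[t](i)=\bar\chi(i)\,\sigma(t(i))\pm\zeta.\tag{8}$$

**Identity and ReLU.** Since $|\sigma''|\le1/4$, Taylor's theorem gives
$$4K\big(\sigma(y/K)-\tfrac12\big)=y\pm y^2/K.\tag{9}$$
With $g=\sigma(-K^2t)$, we also claim that
$$4K\big(\sigma(t/K-Kg)-\sigma(-Kg)\big)=\mathrm{ReLU}(t)\pm5(1+t^2)/K.\tag{10}$$
The left side equals $4t\,\sigma'(Kg)\pm t^2/K$. For $u\ge0$ we have $1-u\le4\sigma'(u)\le\min(1,4e^{-u})$. If $t\ge0$, then $4t\,\sigma'(Kg)$ differs from $t$ by at most $tKe^{-K^2t}\le1/K$. If $t<0$, then $g\ge1/2$, and its absolute value is at most $4|t|e^{-K/2}\le8|t|/K$. This proves (10).

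**Teacher layers.** Suppose $X^{\ell-1}$ uses only variables of level at most 1. We implement $F_\ell$ in three stages, applying $\mathsf S$ coordinatewise.

1. Copy the teacher's heads, whose queries, keys and values are linear in $X^{\ell-1}$. Call their level-2 outputs $o$. Put $Y=X^{\ell-1}+W_O^*o$ and $t=W_1^*Y+b_1^*\bar\chi$.
2. Compute $c=\mathsf S[Y/K]$ and $g=\mathsf S[-K^2t]$.
3. Compute $a^+=\mathsf S[t/K-Kg]$ and $a^-=\mathsf S[-Kg]$.

Each stage has at most $2s$ heads, including the head for $\pi$ in stage 1. By causality, the teacher's exact state $x^\ell_{\mathsf{bos}}$ at position 0 does not depend on the input. Define
$$X^\ell=4K\big(c-\tfrac12\bar\chi\mathbf 1\big)+4K\,W_2^*(a^+-a^-)+b_2^*\bar\chi+x^\ell_{\mathsf{bos}}\chi.$$
This again uses only variables of level at most 1. Its coefficients are at most $PK$, independently of $\ell$.

**Computation of the error.** Suppose $\|X^{\ell-1}\|_\infty\le B$. Then $o$, $Y$ and $t$ are bounded by $P$. Moreover, $Y$ is within $P\nu$ of the result of applying the teacher's attention sublayer to $X^{\ell-1}$. At positions $i\ge1$, equations (8)–(10) give
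$$X^\ell=F_\ell(X^{\ell-1})\pm P(1/K+K^2\zeta).\tag{11}$$
At position 0, equation (8) gives $X^\ell(0)=x^\ell_{\mathsf{bos}}\pm PK\zeta$, and likewise for $\ell-1$. Fact A.1 then yields (11) there too.

Take $K=4P/\varepsilon$ and $\zeta=\varepsilon/(4PK^2)$, with $P$ sufficiently large. The error in (11) is at most $\varepsilon/2$. Thus $X^0,\dots,X^\ell$ extends to an $\varepsilon$-run, so $\|X^\ell\|_\infty\le B$ and the induction continues. All variables are bounded by $\max(P,2)$, and all coefficients are polynomially bounded. This proves claim 1.

Perturbing the variables by $\nu\le\zeta$ changes each $X^\ell$ with $\ell\ge1$ by at most $PK\zeta$. By Fact A.1, the error in (11) grows by at most $PK\zeta\le\varepsilon/2$. This proves claim 2. ∎

The main theorem follows by combining the last two results.

*Proof of Theorem 2.1.* Compile the teacher by Lemma B.3. Split each stage into $\lceil2s/H\rceil$ stages with at most $H$ heads each, and apply Theorem B.1 with $B'$ and $\nu$. Its event covers all teachers simultaneously.

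The input variables are a sum of a token term and a position term. Since $J$ is affine, it yields token and positional embeddings, and the latter vanish if the teacher's do. Composing $U$ with the linear maps $X^1,\dots,X^{L^*}$ gives the unembedding. ∎

*Proof of Corollary 2.2.*

**(a)** Let $P$ denote a polynomial in $s,L^*,B$. Normalized vectors are bounded, so every $\varepsilon$-run of this teacher is bounded by $P$.

Write $y$ for the centered state. A normalization can be computed in three rounds:

1. compute the squares $y_r^2$;
2. compute $t=(\epsilon_0^*+\max\{0,\operatorname{mean}_ry_r^2\})^{-1/2}$;
3. compute the products $y_rt=((y_r+t)^2-(y_r-t)^2)/4$, and apply the gain and bias.

A layer thus takes eight rounds: six for its two normalizations, one for attention and one for the MLP. Store intermediate results in fresh coordinates initialized to zero. Keep one further coordinate equal to $1$, to supply biases to attention.

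Every round other than attention adds to the state a linear combination of scalar functions of affine forms. For post-normalization, this includes subtracting the old state. Each scalar function is $P$-Lipschitz on an interval of length at most $P$ that contains its possible arguments with a margin of $1$. Piecewise linear interpolation approximates it to error $\eta$, using at most $P/\eta$ ReLU units with coefficients at most $P$. This gives a ReLU teacher of depth $8L^*$ and size $s'\le P/\eta$.

In an $\eta$-run of this teacher, the fresh and constant coordinates drift by at most $8L^*\eta$ before use. Each original layer composes only eight $P$-Lipschitz rounds, so it is computed with error at most $P\eta$ from the current state. Take $\eta=\varepsilon/P$. By induction, all arguments stay in their intervals, and the main coordinates after every eighth layer form an $\varepsilon$-run of the original teacher. The new teacher is therefore $P$-bounded at accuracy $\eta$, and Theorem 2.1 applies.

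**(b)** We build a teacher with a coordinate $\chi$ marking $\mathsf{bos}$, a coordinate $x_r$ for each line, and a scratch coordinate $y_r$ for each count line. The embeddings supply $\chi$ and the initial lines, and everything else starts at zero. The intended value of $x_r$ is $\Phi_r(i)$ at $i\ge1$ and $0$ at $i=0$.

Layer $\ell$ handles the lines of depth $\ell$. For a count line, uniform attention adds to $y_r$ the prefix average of $(a_0+\frac12)\chi+\sum_ka_kx_k$. For a gate line, let $y_r$ denote the affine form $a_0+\frac12+\sum_ka_kx_k$. In both cases the MLP adds to $x_r$ the quantity
$$\mathrm{ReLU}(t+\tfrac12)-\mathrm{ReLU}(t-\tfrac12),\qquad t=(2T+2)\big(y_r-(B+1)\chi\big).\tag{12}$$
The coefficients are integers. In the exact run we therefore have $t\ge1$ where the line holds, and $t\le-1$ elsewhere, including at position 0.

Now consider an $\eta$-run with
$$\eta=\frac{\varepsilon}{8(T+1)(m+3)(B+1)D}.$$
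Suppose all earlier instances of (12) returned their intended values. Then $\chi$ and all line coordinates have error at most $D\eta$. It follows that $t$ has error at most $(2T+2)(m+3)(B+1)D\eta\le1/4$, so (12) again returns exactly its intended value. By induction, every line is computed to within $D\eta\le\varepsilon$.

This teacher has depth $D$ and size $2m+1$, and is $\mathrm{poly}(m,B,T)$-bounded. Apply Theorem 2.1 with accuracy $\eta$. For $\varepsilon<1/2$, thresholding the last line gives exact recognition.

**(c)** By Fact A.1, each layer is $P$-Lipschitz in weights and states bounded by $B+1$, where $P=\mathrm{poly}(s,B)$. Round the parameters and evaluate each layer to accuracy $\varepsilon(4P)^{-L^*-1}$. This determines the final state to within $\varepsilon/2$, using polynomially many bits and polynomial time. Hence a Boolean circuit of polynomial size computes this approximation in binary, from the one-hot encoding of a prefix padded with zeros.

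With positional predicates, its input bits are available at every position $i$, through the lines
$$\Phi_{\mathsf a,t}(j)=[w_j=\mathsf a]\wedge[j=t]\qquad\text{and}\qquad[\#\Phi_{\mathsf a,t}(i)\ge1].$$
Each circuit gate is a gate line. The place values of each output number sum in absolute value to $O(B)$. Apply part (b) with accuracy $\varepsilon/(CB)$, and let the unembedding add up the output bits with their place values. ∎
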